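# Stable Identifiability of Functional Adaptive Models: A Fisher Information Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional adaptive models (FAME) relate a scalar response to a curve through a sum of ridge functions of uncorrelated indices. James and Silverman asked what conditions on the predictor make such a model identifiable. We study the form of identifiability needed when the number of terms is unknown: models that converge to the true regression function must recover its terms, however many terms they have. The true ridge functions are assumed twice continuously differentiable and free of the usual linear and quadratic ambiguities.

When the standardized principal component scores are independent and identically distributed, with a density that is positive on an interval and zero elsewhere, we prove that this property holds if and only if the density has finite Fisher information. For dependent scores it holds under a continuity condition and a connectedness condition on the law of the curve.

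The continuity condition bounds the error in the directions by a multiple of the prediction error. It also prevents FAME from approximating all regression functions. For slightly rougher independent scores, such as uniform or exponential ones, FAME approximates every function in probability, even while containing arbitrarily prescribed terms. For gamma scores the threshold is at shape parameter two. For square integrable Lévy processes it is the presence of a Brownian component.

*Some key words:* Fisher information; Functional predictor; Identifiability; Projection pursuit regression; Universal approximation.

## 1 Introduction

A common way to regress a scalar $Y$ on a curve $X(t)$ is to pass a few linear summaries of the curve through unknown functions. The functional adaptive model estimation (FAME) framework of James and Silverman (2005) takes

$$g\{E(Y\mid X)\}=c+\sum_{k=1}^r f_k\Big(\int X(t)\beta_k(t)\,dt\Big),\tag{1}$$

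where $g$ is a known link and the $r$ integrals, or indices, are required to be uncorrelated. Without this requirement (1) is a functional version of projection pursuit regression (Friedman and Stuetzle, 1981). It can then approximate any regression function; see Diaconis and Shahshahani (1984), Rossi and Conan-Guez (2005) and, for recent quantitative work, Berná *et al.* (2026). The requirement was added so that individual terms could be told apart and interpreted. James and Silverman reported that it appeared to work, and left open what must be assumed about the predictor.

For vector predictors, Chiou and Müller (2004), Lin and Kulasekera (2007) and Yuan (2011) give conditions under which two equal sums of ridge functions have the same terms. For functional predictors, Chen *et al.* (2011) and Ferraty *et al.* (2013) study prediction, and the former explicitly set identifiability aside. The vector results compare representations that are exactly equal. A fitted model is only close to the truth and may have too many terms, and a curve has infinitely many coordinates in which the surplus terms can lie. Interpreting a fit requires that close regression functions have close terms, without a bound on their number. We call this stable identifiability.

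Our main result, Theorem 3, characterizes this property for independent and identically distributed scores with a density positive on an interval. It holds exactly when the scores have finite Fisher information. If the information is infinite, any linear function can be added to a term and cancelled by many very small terms, all uncorrelated with it. The data then cannot reveal even the sign of its slope. We also ask whether the constraint preserves the flexibility of projection pursuit, and find that the answer changes at almost the same threshold.

Several ideas come from earlier work. The use of differences to remove ridge terms goes back at least to Diaconis and Shahshahani (1984). Recovery of directions from Hessians appears in Fornasier *et al.* (2021), and our eigenvalue gap estimate is of the type in Davis and Kahan (1970). The role of Fisher information is suggested by Shepp (1965), who showed that an independent, identically distributed sequence with infinite information can be distinguished perfectly from some square summable translate of itself. Theorem 6(b) uses an alternative familiar from Kadec and Pełczyński (1962).

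Section 2 defines the model and stable identifiability. Section 3 states the results and Section 4 applies them to particular predictors. Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Functional adaptive models

Let $X$ be a random element of $L^2[0,1]$ with $E\|X\|^2<\infty$ and a covariance operator of infinite rank. Its principal component expansion is

$$X(t)=\bar X(t)+\sum_{j=1}^\infty s_j\xi_j\rho_j(t),$$

where $s_j>0$ and the scores $\xi_j$ are uncorrelated, with mean zero and variance one. Write $P$ for the law of $\xi=(\xi_1,\xi_2,\ldots)$ and $|\cdot|$ for the norm of $\ell^2$.

For $\beta\in L^2$ we have $\int(X-\bar X)\beta=a\cdot\xi$, where $a_j=s_j\int\beta\rho_j$. If $|a|=1$ we call $a$ a *direction* and $a\cdot\xi$ its *index*. Every finitely supported unit vector is a direction, and the correlation of two indices is the inner product of their directions. A *FAME function* is

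$$F=c+\sum_{k=1}^r f_k(Z_k),\qquad Z_k=a_k\cdot\xi,\tag{2}$$

where $r$ is finite, the directions $a_k$ are orthonormal and the $f_k$ are Borel functions. Thus we fix the scale of $\beta_k$ by the variance of its index rather than by its integral.

### 2.1 Stable identifiability

Some restriction on the true model is unavoidable. An affine term can be split into two, and two quadratic terms with equal leading coefficients can be rotated. We call (2) *regular* if each $f_k$ is twice continuously differentiable and the $r+1$ functions

$$0,\quad f_1''(z_1),\quad\ldots,\quad f_r''(z_r)$$

are pairwise different on the support of $(Z_1,\ldots,Z_r)$. When that support is convex, the last requirement excludes only the two cases just described.

**Definition.** A regular $F$ is *stably identifiable* if the following holds. Whenever FAME functions $F_n$, with any numbers of terms, converge to $F$ in probability, their terms can be labelled and their directions signed so that

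$$a_{nk}\to a_k,\qquad f_{nk}(a_{nk}\cdot\xi)-c_{nk}\to f_k(Z_k)\ \text{ in probability},\qquad k=1,\ldots,r,$$

for suitable constants $c_{nk}$.

The remaining terms of $F_n$ then sum to a constant plus $o_P(1)$. No smoothness is required of the $f_{nk}$.

We call FAME *universal* for $X$ if every measurable function of $X$ is a limit in probability of FAME functions.

## 3 Theory

### 3.1 Identifiability

For $h\in\ell^2$, replacing $\xi$ by $\xi+h$ adds the curve $\sum_j s_jh_j\rho_j$ to $X$ and adds $a\cdot h$ to the index $a\cdot\xi$. Put

$$\omega(\delta)=\sup_{|h|\le\delta}d_{TV}(\xi+h,\ \xi),$$

where $d_{TV}$ is the total variation distance between laws. The law of a variable $V$ *on* an event $G$ means the measure $B\mapsto\Pr(G,\,V\in B)$. We use two assumptions.

**A-1** $\omega(\delta)\to0$ as $\delta\to0$.

**A-2** For each direction $a$ and each $\eta>0$ there are $\epsilon>0$ and an event $G$ with $\Pr(G)>1-\eta$ such that:

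(i) for $|t|\le\epsilon$, the law of $\xi+ta$ on $G$ is absolutely continuous with respect to $P$;

(ii) the law of $a\cdot\xi$ on $G$ is equivalent to Lebesgue measure on an interval.

(A-1) says that small shifts of the curve are hard to detect. (A-2) is a connectedness condition, which rules out gaps across which a ridge function could jump unnoticed.

The Fisher information of a random variable $U$ is $I(U)=\int p'^2/p$ if $U$ has an absolutely continuous density $p$, and is infinite otherwise. An *interval density* is one that is positive almost everywhere on an interval, possibly the whole line, and zero outside it.

**Proposition 1** *(a) Suppose that, given some latent variable, $X$ is Gaussian with covariance at least $\tau^2$ times its unconditional covariance, where $\tau>0$ almost surely. Then (A-1) and (A-2) hold.*

*(b) Suppose that the scores are independent. If $\sup_jI(\xi_j)<\infty$, then (A-1) holds. If they have interval densities, then (A-1) implies (A-2).*

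The first theorem allows arbitrary dependence among the scores.

**Theorem 1** *Let $F$ be regular and assume (A-1).*

*(a) There are positive constants $\pi_0,e_0,K$, depending only on $F$ and $P$, with the following property. If a FAME function $\hat F$ satisfies $\Pr(|\hat F-F|>e)\le\pi_0$ for some $e\le e_0$, then its directions can be labelled and signed so that*

$$\max_{k\le r}|\hat a_k-a_k|\le Ke.$$

*(b) If (A-2) also holds, then $F$ is stably identifiable.*

By Markov's inequality, (a) bounds the error in the directions by $(K/\pi_0)E|\hat F-F|$ once the latter is small. The constant does not depend on the number or the roughness of the fitted terms.

**Theorem 2** *Suppose that the scores are independent and that a subsequence of them converges in distribution to $U$, where $I(U)=\infty$. Let $F$ be a FAME function with continuous $f_k$, and let $t_1,\ldots,t_r$ be any real numbers. Then there are FAME functions $F_n\to F$ in probability whose first $r$ terms satisfy*

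$$a_{nk}\to a_k,\qquad f_{nk}(z)=f_k(z)+t_kz.$$

*The other ridge functions of $F_n$ can be taken to converge to zero uniformly, together with any fixed number of derivatives.*

In particular, a common smoothness bound on the individual terms does not remove the problem. Together the two theorems give the characterization.

**Theorem 3** *Suppose that the scores are independent and identically distributed with an interval density. The following are equivalent.*

*(i) Every regular FAME function is stably identifiable.*

*(ii) Some regular FAME function is stably identifiable.*

*(iii) (A-1) holds.*

*(iv) $I(\xi_1)<\infty$.*

The information condition is needed because the number of terms is not bounded in advance. With such a bound, much less is required.

**Theorem 4** *Suppose that the scores are independent and identically distributed, with a density that is continuous almost everywhere. Let $F$ be regular and fix $R$. Then Theorem 1(a) holds for all $\hat F$ with at most $R$ terms, with constants that also depend on $R$. If $F_n\to F$ in probability, each $F_n$ has at most $R$ terms and the $f_{nk}''$ are uniformly bounded, then also $f_{nk}'(a_{nk}\cdot\xi)\to f_k'(Z_k)$ in probability for $k\le r$.*

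These results have direct statistical consequences.

**Corollary 1** *Suppose that $Y$ given $X$ is Gaussian with fixed variance, Bernoulli or Poisson, with canonical parameter a regular FAME function $F$.*

*(a) Assume (A-1) and (A-2). Let $\hat F_N$ be FAME functions estimated from $N$ observations, with $\hat F_N(X)-F(X)\to0$ in probability for a new curve $X$. Then their terms are consistent for those of $F$, up to labels, signs and additive constants.*

*(b) Make the assumptions of Theorem 2 on the scores. For every $N$, $t$ and $\eta>0$ there is a FAME model whose first direction is within $\eta$ of $a_1$, whose first ridge function is $f_1(z)+tz$, and under which the law of $N$ independent observations is within total variation distance $\eta$ of its law under $F$.*

### 3.2 Flexibility

The condition that makes the directions stable also restricts what FAME can represent.

**Theorem 5** *Assume (A-1). Let $Z_1,\ldots,Z_r$ be uncorrelated indices and let $\Phi$ be twice continuously differentiable. If $\Phi(Z_1,\ldots,Z_r)$ is a limit in probability of FAME functions, then the Hessian matrices of $\Phi$ at any two points of the support of $(Z_1,\ldots,Z_r)$ commute. In particular $\xi_1^2\xi_2$ is not such a limit, so FAME is not universal.*

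For a result in the other direction, let $\zeta$ be standard normal and independent of $U$. Let $He_m$ be the monic Hermite polynomial of degree $m\ge1$, and let $p_b$ be the density of $U+b\zeta$. Define

$$\sigma_m(b)^2=E\big[E\{He_m(\zeta)\mid U+b\zeta\}^2\big]=b^{2m}\int\frac{(p_b^{(m)})^2}{p_b}.$$

We say that $U$ is *rough of order $m$* if $\sup_{b>0}\sigma_m(b)/b=\infty$.

We have $\sigma_1(b)^2/b^2=I(U+b\zeta)\le I(U)$, and Fisher information is lower semicontinuous under convergence in distribution (Huber, 1981, Section 4.4). Hence roughness of order one is the same as $I(U)=\infty$.

**Theorem 6** *(a) Suppose that the scores are independent and that a subsequence converges in distribution to a variable that is rough of every order. Let $\Psi$ be any measurable function of $X$, and let $F$ be any FAME function with continuous $f_k$. Then there are FAME functions $F_n\to\Psi$ in probability whose first $r$ terms satisfy $a_{nk}\to a_k$ and $f_{nk}=f_k$.*

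*(b) Suppose, with no independence assumption, that some sequence of indices converges to zero in probability. Then FAME is universal and no regular FAME function is stably identifiable.*

In (a) the prescribed terms need have nothing to do with $\Psi$. The next result shows how close its hypothesis is to infinite information.

**Proposition 2** *Each of the following implies that $U$ is rough of every order.*

*(a) $U\ge u_0$ almost surely, and $\Pr(U\le u_0+b)/b^2$ is unbounded as $b\downarrow0$.*

*(b) $|t\,Ee^{itU}|$ is unbounded. This holds whenever $U$ has an atom.*

*(c) $U$ has a bounded density that lies outside the Sobolev space $H^s(\mathbb R)$ for some $s<1$.*

By comparison, finite information implies that the density is bounded and lies in $H^1(\mathbb R)$.

## 4 Applications

### 4.1 Independent scores

Table 1 applies the results to some common distributions. A gamma variable with shape $\alpha$ has finite information exactly when $\alpha>2$, and satisfies Proposition 2(a) when $\alpha<2$. Thus chi-squared scores on five degrees of freedom give a stably identifiable model of limited range. On three degrees of freedom they give a universal model whose terms are not stably determined.

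| Law of the scores, before standardization | Stably identifiable | Universal |
|---|---|---|
| Gaussian, logistic, Laplace, $t$ with finite variance | Yes | No |
| Gamma with shape $>2$ | Yes | No |
| Gamma with shape $2$ | No | Not determined |
| Gamma with shape $<2$, uniform, any law with an atom | No | Yes |

Table 1: *Behavior of FAME for independent, identically distributed scores.*

### 4.2 Dependent scores

Proposition 1(a) covers Gaussian processes, their scale mixtures with positive scale, and finite Gaussian mixtures with comparable covariances. For all of these, regular models are stably identifiable and FAME is not universal.

For a nondegenerate square integrable Lévy process the dichotomy is complete. If there is a Brownian component, condition on the rest of the process. The conditional covariance is a positive multiple of the unconditional one, so Proposition 1(a) applies.

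If there is no Brownian component, the characteristic exponent of the centered process is $o(u^2)$ as $|u|\to\infty$. The standardized value of $X(\epsilon)$ therefore tends to zero in probability as $\epsilon\to0$. It is a mean square limit of indices, so Theorem 6(b) applies. Hence regular models are stably identifiable if and only if there is a Brownian component, and FAME is universal if and only if there is none.

## 5 Discussion

Requiring uncorrelated indices is not merely a normalization. For predictors satisfying (A-1) it is a real restriction on the regression function, and it makes the directions recoverable from any accurate fit. For sufficiently rough predictors it imposes no restriction in the limit and protects no interpretation.

A FAME function is also an additive model in uncorrelated scores of the analyst's choice. Theorem 6 therefore shows that functional additive models (Müller and Yao, 2008) can become universal once their basis is allowed to depend on the response.

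Several questions remain. First, we have not shown that (A-1) is necessary for general predictors; Theorem 3 concerns independent, identically distributed scores. Second, we have not determined universality for scores that have infinite information but are not rough of every order. Third, universality is proved in probability, with no bound on the number of terms or on their derivatives. Finally, we take the curves to be fully observed and the correlations to be population correlations. We make no claim that any particular fitting algorithm is consistent.

## A Proofs

### Proof of Proposition 1

(a) Let $C$ be the covariance of $X$, and let $\tilde h$ be the curve associated with $h\in\ell^2$. For every $\beta$ we have $(\int\beta\tilde h)^2\le|h|^2\langle\beta,C\beta\rangle$. Thus $\tilde h$ has norm at most $|h|/\tau$ in the Cameron–Martin space of the conditional law.

By the Cameron–Martin theorem (Bogachev, 1998, Section 2.4), shifting by $\tilde h$ gives an equivalent conditional law, at total variation distance at most $\min(1,|h|/\tau)$. Taking expectations gives (A-1), and shows that all shifts of $P$ are equivalent to $P$. The law of an index is then equivalent to all its translates, and hence to Lebesgue measure. So (A-2) holds with $G$ the whole space.

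(b) The squared Hellinger distance between $\xi_j+t$ and $\xi_j$, taken as the squared $L^2$ distance between root densities, is at most $t^2I(\xi_j)/4$. It is subadditive over independent coordinates, so

$$d_{TV}(\xi+h,\xi)\le\tfrac12|h|\sup_jI(\xi_j)^{1/2}.\tag{3}$$

This proves the first claim.

Now assume (A-1), and let $J_j$ be the open interval carrying $\xi_j$. Put $G=\{\xi_j\pm\epsilon a_j\in J_j\text{ for all }j\}$. Then $\Pr(G)\ge1-2\omega(\epsilon)$. Given $G$, the scores are independent and have interval densities.

For $|t|\le\epsilon$, the conditional law of $\xi+ta$ is a product, each factor of which is absolutely continuous with respect to the corresponding factor of $P$. By Kakutani's dichotomy (Durrett, 2019, Section 4.3), such a product is either absolutely continuous or singular with respect to $P$. Singularity would imply $\Pr(G)\le\omega(\epsilon)$, which is false for small $\epsilon$. This gives (i).

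For (ii), work conditionally on $G$ and choose $j$ with $a_j\ne0$. Write $a\cdot\xi=a_j\xi_j+V$. The support of a convergent series of independent variables is the set of limits of points in the supports of its partial sums (Jessen and Wintner, 1935). Hence the support of $V$ is an interval or a point. By Fubini's theorem, the convolution of its law with an interval density is an interval density. ∎

### Proof of Theorem 1

Let $\hat F$ be a FAME function with directions $\hat a_l$. Call unit vectors $h,h'\in\ell^2$ *separated* if $(\hat a_l\cdot h)(\hat a_l\cdot h')=0$ for every $l$. We allow $h=h'$.

**Lemma 1** *Let $F=\Phi(Z)$, where $Z=(a_1\cdot\xi,\ldots,a_r\cdot\xi)$, the $a_k$ are orthonormal and $\Phi$ is twice continuously differentiable. Put $H(z)=\sum_{k,l}\partial_k\partial_l\Phi(z)\,a_ka_l^T$. Suppose that*

$$\Pr(Z\in O)>4\Pr(|\hat F-F|>e)+3\omega(2\delta).$$

*Then for each separated pair there are $z\in O$ and an average $\bar H$ of values of $H$ at points within $2\delta$ of $z$ such that $|h^T\bar Hh'|\le4e/\delta^2$.*

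*Proof.* With positive probability, $Z\in O$ and $|\hat F-F|\le e$ at all four of the points $\xi$, $\xi+\delta h$, $\xi+\delta h'$ and $\xi+\delta h+\delta h'$. Take such a realization. Each term of $\hat F$ is unchanged by at least one of the two shifts, so the mixed second difference of $\hat F$ over these points is zero. That of $F$ is therefore at most $4e$ in absolute value. By Taylor's formula it equals $\delta^2h^T\bar Hh'$. ∎

*Part (a).* By regularity there are finitely many points $z^i$ in the support of $Z$, and numbers $c_i$ with $\sum_i|c_i|=1$, such that

$$\lambda_k=\sum_ic_if_k''(z_k^i),\qquad k=1,\ldots,r,$$

are distinct and nonzero. Indeed, the excluded choices of $(c_i)$ form finitely many proper subspaces. Let $\gamma$ be the smallest gap among $0,\lambda_1,\ldots,\lambda_r$, and put $H_0=\sum_k\lambda_ka_ka_k^T$.

Choose $\rho>0$ such that $|f_k''(x)-f_k''(z_k^i)|\le\gamma/(2r)$ whenever $|x-z_k^i|\le3\rho$. Let $O_i$ be the open ball of radius $\rho$ about $z^i$, and put $\pi_0=\min_i\Pr(Z\in O_i)/8$. By (A-1), choose $\delta\le\rho$ with $\omega(2\delta)\le\pi_0$. Apply Lemma 1 to each $O_i$ and combine the results with weights $c_i$. For every separated pair,

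$$|h^TH_0h'|\le\frac{4e}{\delta^2}+\frac{\gamma}{2r}\sum_{k=1}^r|a_k\cdot h|\,|a_k\cdot h'|.\tag{4}$$

Let $Q$ be the orthogonal projection onto the span of any subset of the $\hat a_l$, and put

$$\theta=\max_k|Qa_k|\,|(I-Q)a_k|.$$

A unit vector in the range of $Q$ and one in its kernel are separated. Hence (4) gives

$$\|QH_0-H_0Q\|=\|QH_0(I-Q)\|\le4e/\delta^2+\gamma\theta/2.$$

On the other hand, $(QH_0-H_0Q)a_k=(\lambda_kI-H_0)Qa_k$. The component of $Qa_k$ orthogonal to $a_k$ has norm $|Qa_k|\,|(I-Q)a_k|$, so the commutator has norm at least $\gamma\theta$. Therefore

$$\theta\le\kappa:=8e/(\gamma\delta^2).\tag{5}$$

Fix $k$. Let $w_l=(\hat a_l\cdot a_k)^2$ for $l\ge1$ and $w_0=1-\sum_{l\ge1}w_l$. By (5), every sum $v$ of a subset of these weights satisfies $v(1-v)\le\kappa^2$. If $\kappa^2<2/9$, no such sum lies in $[1/3,2/3]$. One weight $w$ must then exceed $2/3$, and it satisfies $1-w\le3\kappa^2/2$. The normalized projection $h$ of $a_k$ onto the corresponding subspace satisfies

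$$|h-a_k|^2=2(1-\sqrt w)\le3\kappa^2.$$

If this weight were $w_0$, then $h$ would be orthogonal to every $\hat a_l$, and so separated from itself. Then (4) would give $|h^TH_0h|\le\gamma(\kappa+1)/2$, whereas $|h^TH_0h|\ge\gamma-2\sqrt3\,\kappa\|H_0\|$. This is impossible for small $e$.

Thus $h=\pm\hat a_l$ for some $l$. Different $k$ give different $l$, because $\sum_k(\hat a_l\cdot a_k)^2\le1$. This proves (a).

*Part (b).* Part (a) gives $a_{nk}\to a_k$. Fix $k$ and drop it from the notation. Thus $a_n\to a$, and we write $Z_n=a_n\cdot\xi$, $Z=a\cdot\xi$ and $d_n=f_n-f$.

First, if $\nu$ is a finite measure that is absolutely continuous with respect to $P$, and $\nu_h$ is its shift by $h$, then

$$\sup_{|h|\le\delta}\|\nu_h-\nu\|_{TV}\to0\quad\text{as }\delta\to0.\tag{6}$$

This follows from (A-1) when $d\nu/dP$ is a bounded, uniformly continuous function of finitely many coordinates. Such functions are dense in $L^1(P)$.

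Fix $\eta<1/2$. Take $G$ and $\epsilon$ from (A-2), and let $J$ be the interval in (ii). For $|t|\le\epsilon$, (i) and (6) show that $(F_n-F)(\xi+ta_n)\to0$ in probability on $G$. Shifting by $ta_n$ changes only one term of $F_n$. Hence, on $G$,

$$f_n(Z_n+t)-f_n(Z_n)=F(\xi+ta_n)-F(\xi)+o_P(1)=f(Z+t)-f(Z)+o_P(1).$$

Since $f$ is continuous, $d_n(Z_n+t)-d_n(Z_n)\to0$ in probability on $G$.

The laws of $Z_n$ on $G$ converge weakly to that of $Z$ on $G$. By (6), a small translation changes them by a uniformly small amount in total variation. Convolving with a narrow smooth kernel therefore shows that they converge in total variation. By (ii), for each $|t|\le\epsilon$, we obtain $d_n(z+t)-d_n(z)\to0$ in Lebesgue measure on bounded subsets of $J$.

Let $J'\subset J$ be an interval of length at most $\epsilon$. By Fubini's theorem, $d_n(z')-d_n(z)\to0$ in measure on $J'\times J'$. So $d_n$ minus its median over $J'$ tends to zero in measure on $J'$. The medians over overlapping intervals differ by $o(1)$, and any two such intervals are joined by a finite chain. Hence there are constants $c_n$ with $d_n-c_n\to0$ in measure on bounded subsets of $J$.

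By the total variation convergence, $d_n(Z_n)-c_n\to0$ in probability on $G$. Since $\Pr(G)>1/2$, we may replace $c_n$ by a median of $d_n(Z_n)$, which does not depend on $\eta$. Letting $\eta\to0$ completes the proof. ∎

### Proof of Theorem 2

The following lemma is also used for Theorem 6. It produces a polynomial in the leading scores from terms that are uncorrelated with a slight perturbation of those scores.

**Lemma 2** *Suppose that the scores are independent and that a subsequence converges in distribution to $U$, which is rough of order $m$. Let $W=(\xi_1,\ldots,\xi_d)$ and let $V$ be a polynomial on $\mathbb R^d$ of degree at most $m$. There is a sequence of finite sets $\mathcal J\subset\{d+1,d+2,\ldots\}$, orthogonal transformations $(W,\xi_{\mathcal J})\mapsto(W',\xi'_{\mathcal J})$ and smooth functions $\psi_j$ along which*

$$E|W'-W|^2\to0,\qquad V(0)+\sum_{j\in\mathcal J}\psi_j(\xi_j')\to V(W)\ \text{ in probability}.$$

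*If $m=1$, the $\psi_j$ can be taken to tend to zero uniformly, together with any fixed number of derivatives.*

*Proof. Step 1: comparison of orders.* We claim that, for $n\ge m$,

$$\sigma_n(b)\le2^n\sqrt{(n-m)!}\ \sigma_m(b/2).\tag{7}$$

Let $\phi$ be bounded and put $f(y)=E\phi(y+b\zeta)$. Then $E\{\phi(U+b\zeta)He_n(\zeta)\}=b^nEf^{(n)}(U)$.

Write $b\zeta=b_1\zeta_1+b_2\zeta_2$, with independent standard normal variables, $b_1=b/2$ and $b_2=\sqrt3\,b/2$. Placing $m$ derivatives on the first Gaussian density and the rest on the second gives

$$Ef^{(n)}(U)=b_1^{-m}b_2^{-(n-m)}E\{\phi(U+b_1\zeta_1+b_2\zeta_2)He_m(\zeta_1)He_{n-m}(\zeta_2)\}.$$

Replace $He_m(\zeta_1)$ by its conditional expectation given $U+b_1\zeta_1$, and apply the Cauchy–Schwarz inequality. Taking the supremum over $\phi$ with $E\phi(U+b\zeta)^2\le1$ proves (7). In particular, roughness of one order implies roughness of all lower orders.

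*Step 2: a single power.* There are values of $b$ for which $\sigma:=\sigma_m(b)$ satisfies $\sigma_m(b/2)\le2\sigma$ and $\sigma/b$ is arbitrarily large. To see this, start with a large ratio and halve $b$ as long as the inequality fails. Each halving increases the ratio and more than doubles $\sigma$. Since $\sigma\le\sqrt{m!}$, the process stops.

By truncating the conditional expectation that defines $\sigma_m$, choose a bounded $\phi$ with

$$E\phi(U+b\zeta)^2\le4,\qquad E\{\phi(U+b\zeta)He_m(\zeta)\}=\sigma.$$

The function $f(y)=E\phi(y+b\zeta)$ is smooth, with bounded derivatives of all orders, and

$$f(y+bw)=E\{\phi(y+b\zeta)e^{w\zeta-w^2/2}\}.\tag{8}$$

Expand the exponential in Hermite polynomials and use (7). For $|w|\le1$,

$$Ef(U+bw)=T(w)+\sigma w^m/m!+O(\sigma|w|^{m+1}),\tag{9}$$

where $T$ is a polynomial of degree less than $m$. Here and in the rest of this step, constants depend only on $m$. The Cauchy–Schwarz inequality in (8) also gives, for $|w|\le1$,

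$$Ef(U+bw)^2+E\{\partial_wf(U+bw)\}^2\le C.\tag{10}$$

Fix $L\ge1$ and $0<\lambda\le1/(mL)$, and put $M=\lceil1/(\lambda^{m+1}b\sigma)\rceil$. For independent copies $U_{il}$ of $U$, define

$$S(w)=\frac1{M\sigma\lambda^m}\sum_{i=0}^m(-1)^{m-i}\binom mi\sum_{l=1}^Mf(U_{il}+i\lambda bw).$$

The sum over $i$ annihilates $T$. By (9) and (10), for $|w|\le L$,

$$ES(w)=w^m+O(\lambda L^{m+1}),\qquad\operatorname{Var}S(w)+\operatorname{Var}S'(w)\le C\lambda^{1-m}b/\sigma.\tag{11}$$

The squares of the coefficients of $w$ in the arguments of $f$ sum to

$$M\sum_{i=0}^m(i\lambda b)^2\le C(\lambda^{1-m}b/\sigma+b^2).\tag{12}$$

Choose first $\lambda$ small and then $b/\sigma$ small; $b$ is then small too. The error terms in (11) and the bound in (12) become as small as we please. Any continuously differentiable $u$ satisfies $\sup_{[-L,L]}u^2\le2\int_{-L}^L(u^2+u'^2)$. Applying this to $S-ES$ shows that $\sup_{|w|\le L}|S(w)-w^m|$ is as small as we please in probability.

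When $m=1$, the variance bound and (12) do not involve $\lambda$, so we may choose $\lambda$ last. Each summand of $S$ is then $f$ multiplied by a number of size at most $\lambda b$. It can be made uniformly small, together with any fixed number of derivatives.

Once $b,\lambda,M$ are fixed, replace the $U_{il}$ by distinct scores far along the given subsequence. The expectations in (9) and (10) converge along this subsequence, uniformly in $|w|\le1$, because the integrands are bounded and equicontinuous. The conclusions therefore persist.

*Step 3: making the indices uncorrelated.* The polynomial $V-V(0)$ is a linear combination of powers of linear forms, of degrees between $1$ and $m$. Apply Step 2 to each power, using disjoint sets of scores. For any $L$ and $\eta>0$ we obtain $\mathcal J$, functions $\psi_j$ and vectors $u_j\in\mathbb R^d$ with $\sum_j|u_j|^2\le\eta$ such that

$$\Pr\Big\{\sup_{|w|\le L}\Big|V(0)+\sum_{j\in\mathcal J}\psi_j(\xi_j+u_j\cdot w)-V(w)\Big|>\eta\Big\}\le\eta.\tag{13}$$

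Let $A$ be the matrix with rows $u_j^T$. On vectors $x=(W,\xi_{\mathcal J})$, consider the skew-symmetric map $Bx=(-A^T\xi_{\mathcal J},\,AW)$. Define $x'=(W',\xi'_{\mathcal J})$ by

$$x'-x=B(x+x')/2.$$

The map $x\mapsto x'$ is the Cayley transform $(I-B/2)^{-1}(I+B/2)$, so it is orthogonal. With $\tilde W=(W+W')/2$, the defining equations give

$$\xi_j'=\xi_j+u_j\cdot\tilde W,\qquad(I+A^TA/4)\tilde W=W-A^T\xi_{\mathcal J}/2.$$

Now $\|A^TA\|\le\eta$ and $E|A^T\xi_{\mathcal J}|^2=\sum_j|u_j|^2\le\eta$. Hence $\tilde W$ and $W'$ converge to $W$ in mean square as $\eta\to0$.

Because (13) is uniform in $w$, we may put $w=\tilde W$ even though $\tilde W$ depends on $\xi_{\mathcal J}$. Letting $L\to\infty$ and $\eta\to0$ proves the lemma. ∎

To prove Theorem 2, approximate $a_1,\ldots,a_r$ by orthonormal vectors $v_1,\ldots,v_r$ supported on the first $d$ coordinates. Apply Lemma 2 with $m=1$ and $V(w)=-\sum_kt_k\,v_k\cdot w$, and form

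$$c+\sum_{k=1}^r\{f_k(v_k\cdot W')+t_k\,v_k\cdot W'\}+\sum_{j\in\mathcal J}\psi_j(\xi_j').$$

The directions here are finitely supported and orthonormal, so this is a FAME function. Along the sequence in the lemma it converges in probability to $c+\sum_kf_k(v_k\cdot W)$, and its first $r$ directions converge to the $v_k$. Letting $v_k\to a_k$ and choosing a diagonal sequence completes the proof. ∎

### Proof of Theorem 3

Proposition 1(b) shows that (iv) implies (iii). Together with Theorem 1, it shows that (iii) implies (i). The function $\xi_1^2$ is regular, so (i) implies (ii).

Suppose that (iv) fails, and apply Theorem 2 to any regular $F$, with $t_1=1$. By orthogonality, only the first direction of $F_n$ can approach $\pm a_1$. The corresponding term converges to $f_1(Z_1)+Z_1$, which does not differ from $f_1(Z_1)$ by a constant. Hence (ii) fails. ∎

### Proof of Theorem 4

The events in Lemma 1 depend only on the indices of $F$ and $\hat F$. We may therefore replace $\omega$ by a bound for shifts of these indices alone. Let $\Pi$ be the projection onto the span of their directions, which has dimension at most $R'=R+r$.

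Fix $\epsilon>0$ and let $p$ be the density of the scores. There is a density $p_0$ with finite information $I_0$ such that $p\ge(1-\epsilon)p_0$. To obtain one, take a lower Riemann step function for a truncation of $p$ and smooth its corners from below. Each score can then be generated by drawing from $p_0$ with probability $1-\epsilon$, and from another distribution otherwise.

Let $D$ be the projection onto the coordinates of the second kind. Since $E\operatorname{tr}(\Pi D\Pi)\le\epsilon R'$, we have $\|\Pi D\Pi\|\le1/2$ with probability at least $1-2\epsilon R'$. In that case, for $u$ in the range of $\Pi$, put

$$h=(I-D)\{\Pi(I-D)\Pi\}^{-1}u,$$

where the inverse is taken on that range. Then $\Pi h=u$, $|h|^2\le2|u|^2$, and $h$ moves only coordinates drawn from $p_0$.

Condition on $D$ and use (3). A shift by $u$ changes the joint law of the indices by at most

$$2\epsilon R'+|u|(I_0/2)^{1/2}$$

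in total variation. Taking the infimum over $\epsilon$ gives a modulus $\omega_R(\delta)\to0$ that does not depend on the directions. The proof of Theorem 1(a) now applies.

For the last assertion, fix $t>0$. The uniform bound on second derivatives gives

$$f_{nk}'(a_{nk}\cdot\xi)=t^{-1}\{F_n(\xi+ta_{nk})-F_n(\xi)\}+O(t).$$

Outside an event of probability $\omega_R(t)+o(1)$, we may replace $F_n$ by $F$ with error $o(1)$. The resulting quotient converges to $\{f_k(Z_k+t)-f_k(Z_k)\}/t$. Let $n\to\infty$ and then $t\to0$. ∎

### Proof of Corollary 1

(a) The conditional expectation of $\min(1,|\hat F_N(X)-F(X)|)$ given the data tends to zero in probability. Every subsequence has a further subsequence along which it does so almost surely. Apply Theorem 1 along that subsequence.

(b) In each of the three families, the law of $Y$ depends continuously on the canonical parameter in total variation. By bounded convergence, $F_n\to F$ in probability implies convergence of the laws of $(X,Y)$ in total variation. The distance for $N$ observations is at most $N$ times that for one. Now use Theorem 2. ∎

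### Proof of Theorem 5

Let $F_n\to\Phi(Z)$ in probability. Fix two support points $z,z'$ and $\eta>0$. In Lemma 1, take small balls about these points, then $\delta$ small, then $e$ small. For all large $n$, every pair separated for $F_n$ satisfies

$$|h^TH(z)h'|\le\eta,\qquad|h^TH(z')h'|\le\eta.\tag{14}$$

Fix such an $n$. Let $Q_l$, $l\ge1$, be the projections onto the directions of $F_n$, and let $Q_0=I-\sum_{l\ge1}Q_l$. Put $\Gamma=\sum_{l\ge0}\varepsilon_lQ_l$, with independent random signs.

Up to sign, $\Gamma=2Q-I$, where $Q$ projects onto the span of a subset of the directions. Thus (14) gives $\|\Gamma H(z)\Gamma-H(z)\|\le2\eta$. It also gives $\|Q_0H(z)Q_0\|\le\eta$. Averaging over the signs,

$$\Big\|H(z)-\sum_{l\ge1}Q_lH(z)Q_l\Big\|\le3\eta.$$

The same holds at $z'$, and the two approximating operators commute. Since $\eta$ is arbitrary, $H(z)$ and $H(z')$ commute.

For $\Phi(z)=z_1^2z_2$, the Hessians at $z$ and $z'$ commute only if $z_1z_2'=z_2z_1'$. This cannot hold for all pairs of support points, because $(\xi_1,\xi_2)$ has identity covariance and so is not supported on a line. ∎

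### Proof of Theorem 6

(a) Every measurable function of $X$ can be approximated in probability by continuous functions of finitely many scores. By tightness and the Weierstrass theorem, it can therefore be approximated by polynomials in them.

Choose $d$ and a polynomial $V$ such that $V(W)$ is close to $\Psi-F$ in probability. Enlarging $d$ if necessary, choose orthonormal $v_k\in\mathbb R^d$ close to the $a_k$. By Lemma 2, the FAME functions

$$c+V(0)+\sum_{k=1}^rf_k(v_k\cdot W')+\sum_{j\in\mathcal J}\psi_j(\xi_j')$$

converge in probability to $c+\sum_kf_k(v_k\cdot W)+V(W)$. A diagonal sequence gives the result.

(b) Trigonometric polynomials in finitely many scores are dense in probability. It is thus enough to approximate $\sum_{k=1}^rf_k(W_k)$, where the $f_k$ are continuous and the indices $W_k$ may be correlated.

Indices that tend to zero in probability are bounded in $L^2$, and so tend to zero weakly. Choose $r$ of them successively and apply Gram–Schmidt. This yields uncorrelated indices $S_1,\ldots,S_r$ that are uncorrelated with all the $W_k$ and are as small in probability as we please.

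Fix $\Lambda$ larger than the largest eigenvalue of $\operatorname{Cov}(W)$, and a matrix $A$ with $AA^T=\Lambda I-\operatorname{Cov}(W)$. The coordinates of $W+AS$ are uncorrelated, have variance $\Lambda$, and are arbitrarily close to those of $W$ in probability. After rescaling the arguments of the $f_k$, this proves universality.

If the $W_k$ are the indices of a regular $F$, take $\Lambda=2$ and $A=I$. The approximating indices are $(W_k+S_k)/\sqrt2$. None has absolute correlation above $1/\sqrt2$ with a true index, so $F$ is not stably identifiable. ∎

### Proof of Proposition 2

(a) We may take $u_0=0$. Choose $L$ such that $He_m$ has constant sign and absolute value at least one on $(-\infty,-L]$. On the event $U+b\zeta\le-Lb$ we have $\zeta\le-L$. Hence

$$\sigma_m(b)^2\ge\Pr(U+b\zeta\le-Lb)\ge\Pr(U\le b)\Pr(\zeta\le-L-1).$$

(b) Let $\chi(t)=Ee^{itU}$. By the Cauchy–Schwarz inequality,

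$$\sigma_m(b)\ge\big|E\{e^{i(U+b\zeta)/b}He_m(\zeta)\}\big|=e^{-1/2}|\chi(1/b)|.$$

If $U$ has an atom, then $\chi$ does not tend to zero at infinity.

(c) Since $p_b\le\|p\|_\infty$, Plancherel's theorem gives

$$\sigma_m(b)^2\ge\frac{b^{2m}\|p_b^{(m)}\|_2^2}{\|p\|_\infty}\ge c\int_{1/b}^{2/b}|\chi(t)|^2dt,$$

with $c>0$ independent of $b$. If $\sigma_m(b)=O(b)$, then $\int_T^{2T}|\chi|^2=O(T^{-2})$. Summing over dyadic intervals shows that $p\in H^s(\mathbb R)$ for every $s<1$. ∎
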